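Claude

*Autonomous unpublished manuscript*

Article

# Identification of Non-Analytic Channel Boundaries from Water-Cut Data in Planar Two-Facies Reservoirs

**Abstract:** We ask whether a water-cut curve determines the channels that produced it. The reservoir is planar, consists of two facies of constant permeability with a known finite contrast, and is flooded at constant total mobility. For nowhere analytic interfaces satisfying a nondegeneracy condition, we prove that the travel times next to one impermeable wall determine the number of channels and all their boundaries, up to a left–right reflection. If the interfaces are also infinitely smooth and a second nondegeneracy condition holds, these travel times can be read from the total water cut. A curve with $n$ spikes (square-root singularities of the associated tracer curve) then comes from at most $n/2$ such geometries, up to reflections. The geometry is thus unique when $n\le 3$, as is the case for a single gently undulating channel. The hypotheses hold almost surely for random porosities and Gaussian Karhunen–Loève (K-L) priors whose eigenvalues decay faster than any power but subexponentially. This gives posterior consistency up to reflections when $n\le3$. If the banks are impermeable, a continuum of channels can share one curve.

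**Keywords:** water cut; channelized reservoir; identifiability; posterior consistency; Karhunen–Loève expansion; sign retrieval

## 1. Introduction

In a fluvial reservoir, most of the injected water moves through sand channels whose boundaries are seen only at wells. History matching tries to locate these boundaries from production records, above all from the water cut [1–3]. Mondal and Wei [4] describe each boundary by a K-L expansion and study how truncating it changes the posterior. They note that the map from permeability to water cut is many-to-one, yet their experiments recover the reference channel well. A truncation bound compares two posteriors. It does not say whether either of them learns the channel, or merely follows the prior among many geometries that fit the data.

Existing Bayesian theory for geometric and moving-front problems in Darcy flow concerns the well-posedness of the posterior [5,6]. Uniqueness theorems for interfaces come from the inverse conductivity problem with one measurement. They cover convex polyhedra [7,8] and local perturbations [9], and Alessandrini and Isakov [10] linked non-uniqueness to analyticity of the interface. All of these use pressure and flux at each point of a part of the boundary. The water cut instead mixes the streamlines and keeps no record of position. We know of no earlier theorem that recovers interfaces from it.

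In this article we prove such a theorem. The travel times near a wall turn out to give the squares of the Fourier coefficients of the inverse complex potential, so infinitely many signs are lost. Sign retrieval has been studied for finitely supported signals and in shift-invariant spaces [11,12], but the mechanism here is different. Pólya's theory of singularities of power series [13,14] first recovers a short arc of the nearest interface, in pressure and stream function coordinates. The crossflow through this arc then relates any two candidate media by a conformal map. Finally, a gap argument shows that a nontrivial map would make the interface analytic.

Our setting is narrower than that of [4] in three ways. The permeability is constant within facies and has a known contrast. The total mobility is constant, as in the analysis in Appendix A of [4]. The interfaces are nowhere analytic, which excludes the squared exponential prior used there. Within this setting, the water cut of a short interval next to a wall gives uniqueness for any number of channels. For the total water cut we prove uniqueness when the curve has at most three spikes, and otherwise only bound the number of solutions.

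Section 2 sets up the model and the prior. Section 3 proves the identification theorems. Section 4 verifies their hypotheses almost surely and treats the posterior. Section 5 gives two examples, and Appendix A contains three lemmas from complex analysis.

## 2. Reservoir Model, Parameterization, and the Bayesian Inverse Problem

### 2.1. Flow and Transport

Let $\Omega=(0,1)^2$. A *geometry* is a list $h=(h_1,\dots,h_{N-1})$ of even, 2-periodic $C^5$ functions, with $N\ge3$ odd and
$$0=h_0<h_1<\dots<h_{N-1}<h_N=1 .$$
The graph of $h_j$ is the interface $\Gamma_j$. The layer $\Omega_j=\{h_{j-1}(x)<y<h_j(x)\}$ has permeability $k_j=1$ for odd $j$ and $k_j=\kappa$ for even $j$. The contrast $\kappa\in(0,\infty)\setminus\{1\}$ is fixed throughout. The layer has an unknown porosity $\phi_j>0$, and we call $(h,\phi)$ a *medium*. The case $N=3$ is a single channel.

The pressure $p$ and water saturation $S$ satisfy
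$$\nabla\cdot(k\nabla p)=0,\qquad v=-k\nabla p,\qquad \phi\,\partial_tS+v\cdot\nabla f(S)=0. \tag{1}$$
We impose $p=S=1$ at $x=0$, $p=0$ at $x=1$, no flow through the walls $y=0,1$, and $S=0$ initially. The known flux function $f\in C^1[0,1]$ is strictly increasing, with $f(0)=0$ and $f(1)=1$.

Put $u=1-p$, and define the stream function by $v=(\psi_y,-\psi_x)$ with $\psi=0$ on $y=0$. Then $\psi$ equals the total flux $Q$ on $y=1$. Let $T(s)$ be the travel time along the streamline $\{\psi=s\}$.

As in streamline simulation [3], we take on each streamline the entropy solution of the Buckley–Leverett Riemann problem, shocks included. Its water flux at time of flight $\tau$ is $B(\tau/t)$, where $B$ is nonincreasing, $B(0+)=1$, and $B$ vanishes for large arguments. The water cut $F$ and the tracer curve $F_0$ are
$$F(t)=\frac1Q\int_0^Q B\big(T(s)/t\big)\,ds,\qquad F_0(t)=\frac1Q\,\big|\{s:T(s)\le t\}\big|,\qquad t>0. \tag{2}$$
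The reflections $x\mapsto1-x$ and $y\mapsto1-y$ of a medium leave both curves unchanged.

### 2.2. Potential Coordinates

Write $z=x+iy$ and $W=u+i\psi$. The function $W_j=u+i\psi/k_j$ is holomorphic in $\Omega_j$. We extend all these functions in $x$ by reflection.

We use the standard Schauder theory for transmission problems [15]. If $h\in C^{m,a}$ with $m\ge1$ and $0<a<1$, then $W$ is $C^{m,a}$ in each closed layer. After the interfaces are flattened, it depends smoothly on $h$ in these norms.

**Lemma 1.** *The map $W$ is a homeomorphism of $\overline\Omega$ onto $[0,1]\times[0,Q]$, with positive Jacobian in each closed layer.*

**Proof.** Reflection in all four sides gives a quasiregular map of the plane that differs from $x+iQy$ by a doubly periodic function. It has degree one, so it is a quasiconformal homeomorphism [16]. It sends the sides of $\Omega$ to those of the rectangle. Off the interfaces, $W_j$ is injective and holomorphic, so the Jacobian is positive there.

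Suppose that it vanishes on one side of an interface at $z_0$. The transmission conditions give $DW(z_0)=0$ on both sides. Hence $d(r)=\max_{|z-z_0|\le r}|W(z)-W(z_0)|$ is $O(r^2)$.

The maps $(W(z_0+r\,\cdot)-W(z_0))/d(r)$ form a precompact family of quasiconformal maps. Any limit as $r\to0$ solves the same equations with a straight interface. By reflection, its two holomorphic pieces are entire. Quasiconformal maps grow polynomially, so these pieces are polynomials of a common degree. That degree is the winding number on a large circle, which is one. Thus $d(r/2)/d(r)\to1/2$, contradicting $d(r)=O(r^2)$. $\square$

If $J$ is the Jacobian of $W^{-1}$, then
$$T(s)=\int_0^1(\phi J)(u,s)\,du=\sum_{j=1}^N\phi_jT_j(s), \tag{3}$$
where $T_j$ is the integral of $J$ over the part of the streamline in $\Omega_j$. In particular, $T$ is bounded above and away from zero.

Put $\gamma_j=W(\Gamma_j)$, $g_j(x)=\psi(x,h_j(x))$ and $u_j(x)=u(x,h_j(x))$. We call the critical values of the $g_j$ *tangency levels*.

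**Lemma 2.** *If $W_j$ continues holomorphically across a point $z_0\in\Gamma_j$, then $\Gamma_j$ is analytic near $z_0$.*

This is the kind of statement that underlies [10].

**Proof.** Since $k_j\ne k_{j+1}$, the traces of $u$ and $\psi$ on $\Gamma_j$ are complex linear combinations of $W_j$ and $W_{j+1}$. They are therefore boundary values of two functions that are holomorphic above $\Gamma_j$, $C^1$ up to it, and real on it.

By Lemma 1, one of the two has nonzero derivative at $z_0$. Use it as a conformal coordinate on a one-sided neighborhood. By Schwarz reflection, the other is an analytic function of this coordinate. So $W_j(\Gamma_j)$ is an analytic arc. As $W_j'(z_0)\neq0$, so is $\Gamma_j$. $\square$

**Lemma 3.** *The water cut $F$ determines $F_0$.*

**Proof.** Apart from its values at jumps, $t\mapsto B(1/t)$ is the distribution function of a positive random variable $\Theta$. By (2), $F$ is that of $\Theta\mathcal T$, where $\mathcal T$ is independent of $\Theta$ and has distribution $F_0$. Dividing characteristic functions determines that of $\log\mathcal T$ near zero. This function is entire, because $\log\mathcal T$ is bounded. $\square$

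### 2.3. Parameterization of Interfaces and the Prior

We use three conditions.

- **(G1)** No $h_j$ is analytic on any interval.
- **(G2)** All critical points of each $g_j$ are nondegenerate. The minimum of $g_1$ and the maximum of $g_{N-1}$ on $[0,1]$ are each attained once, and $u\neq1/2$ at the corresponding interface points.
- **(G3)** If $s_0\in\{0,Q\}$, $s\ne s_0$ and $T(s)=T(s_0)$, then $s\in(0,Q)$, $s$ is not a tangency level, and $T'(s)\ne0$.

A medium is *admissible* if it satisfies (G1) and (G2). It is *regular* if, in addition, $h\in C^\infty$ and (G3) holds. Under (G2) there are finitely many tangency levels and each $T_j$ is continuous. If also $h\in C^\infty$, each $T_j$ is smooth away from these levels.

Following [4], the prior displaces flat interfaces vertically by K-L series:
$$h_j(x)=\bar h_j+\sum_{n\ge0}\sqrt{\lambda_n}\,\alpha_{jn}\cos n\pi x,\qquad \alpha_{jn}\sim N(0,1)\ \text{independent}. \tag{4}$$
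Here $0<\bar h_1<\dots<\bar h_{N-1}<1$, and we condition on $0<h_1<\dots<h_{N-1}<1$. We assume that
$$\lambda_n>0,\qquad \sum n^5\sqrt{\lambda_n}<\infty,\qquad \limsup\lambda_n^{1/n}=1.$$
The Matérn-type choice $\lambda_n=(1+n^2)^{-r}$ with $r>6$ is allowed.

We call the prior *smooth* if, in addition, $\lambda_n$ decays faster than every power and $\phi$ is independent of $h$ with a density on $(0,\infty)^N$. An example is $\lambda_n=e^{-\sqrt n}$ with independent log-normal porosities.

## 3. Identification of the Interfaces

We first show that the travel times next to one wall determine the whole geometry.

**Theorem 1.** *Let $(h,\phi)$ and $(\tilde h,\tilde\phi)$ be admissible. Suppose that $T(s)=\tilde T(cs)$ for some $c>0$ and all small $s\geq0$. Then $\tilde N=N$, and either $\tilde h(x)\equiv h(x)$ or $\tilde h(x)\equiv h(1-x)$.*

Let $\mathcal E_\epsilon$ be the class of entire functions
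$$\Psi(\mu)=\int e^{i\mu\omega}\,d\nu(\omega),$$
where $\nu$ is a finite complex measure with compact support in $\{|\operatorname{Re}\omega|\le\epsilon,\ \operatorname{Im}\omega\ge0\}$. Such a function is $O(e^{\epsilon|\operatorname{Im}\mu|})$ for $\operatorname{Re}\mu\ge0$. A product of two of them lies in $\mathcal E_{2\epsilon}$, and $\Psi^*(\mu)=\overline{\Psi(\bar\mu)}$ lies in $\mathcal E_\epsilon$. We call $\Psi$ *negligible* if it is $O(e^{-\delta|\mu|})$, for some $\delta>0$, in a sector around the positive axis.

Pólya's indicator theorem ([14], Chapter 5) states that
$$\limsup_{r\to\infty}\frac{\log|\Psi(re^{i\beta})|}{r}=\max_{\omega\in\mathcal K}\operatorname{Re}(ie^{i\beta}\omega).$$
Here $\mathcal K$ is the smallest compact convex set outside which $\int d\nu(\omega)/(\omega-\xi)$ continues holomorphically from infinity.

**Proof of Theorem 1.** *Step 1: The data give the squares of Fourier coefficients.* Put $\gamma=\pi\gamma_1$. The function $Z(\zeta)=W^{-1}(\zeta/\pi)$ is holomorphic between the real axis and $\gamma$. By Lemmas 1 and 2 and (G1), it continues across no point of $\gamma$.

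Let $\rho=\pi\min g_1>0$. By (G2), the lowest points of $\gamma$ are $\pm\theta+i\rho$ modulo $2\pi$, with $\theta\in[0,\pi]\setminus\{\pi/2\}$. They are exactly the singular points of $Z$ on the line $\operatorname{Im}\zeta=\rho$.

After reflection, $Z$ is odd, real on the real axis, and satisfies $Z(\zeta+2\pi)=Z(\zeta)+2$. Therefore
$$Z(\zeta)=\frac\zeta\pi+\frac2\pi\sum_{n\ge1}\frac{b_n}{n}\sin n\zeta,\qquad b_n\in\mathbb R,\qquad \limsup|b_n|^{1/n}=e^{-\rho}.$$
Since $J=|\pi Z'|^2$ in the bottom layer, Parseval's identity gives
$$T(s)=\phi_1\Big(1+2\sum_{n\ge1}b_n^2\cosh 2\pi ns\Big),\qquad 0\le s<\rho/\pi. \tag{5}$$

The integers $n$ with $b_n\neq0$ have greatest common divisor one. Indeed, a common divisor $d\ge2$ would make the set $\pm\theta+2\pi\mathbb Z$ invariant under translation by $2\pi/d$, which forces $\theta=\pi/2$.

Continue the identity $T(s)=\tilde T(cs)$ to imaginary $s$ and compare frequencies. This gives $c=1$, $\phi_1=\tilde\phi_1$ and $b_n^2=\tilde b_n^2$ for all $n$. In particular, $\rho=\tilde\rho$.

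*Step 2: Localization at the lowest point.* Let $\zeta_+=\theta+i\rho$. By (G2), a short arc of $\gamma$ has the form
$$A=\{\zeta_++t+iq(t):|t|\le\epsilon\},\qquad q(0)=q'(0)=0,\quad q''>0.$$
Orient it from left to right, and define $\Phi\in\mathcal E_\epsilon$ by
$$\Phi(\mu)=\int_AZ(\zeta)\,e^{i\mu(\zeta-\zeta_+)}\,d\zeta .$$
Near an interior point of $A$, and below it, the Cauchy integral of $Z$ over $A$ equals $-2\pi iZ$ plus a function holomorphic across $A$. So it continues across no interior point of $A$. Pólya's theorem gives
$$\limsup_{r\to\infty}\frac{\log|\Phi(re^{i\beta})|}{r}=\max_{|t|\le\epsilon}\big(-t\sin\beta-q(t)\cos\beta\big)\ge0. \tag{6}$$
In particular, $\Phi^2$ is not negligible.

The integral of $(Z-\zeta/\pi)e^{in\zeta}$ over a period equals $2ib_n/n$. Move the contour up to $\gamma$. Outside $A$ and its mirror image $-\bar A$, the contribution is $O(e^{-(\rho+\delta)n})$ for some $\delta>0$. The term $\zeta/\pi$ contributes only endpoint values, which are of the same order. Using $Z(-\bar\zeta)=-\overline{Z(\zeta)}$, we obtain for $0<\theta<\pi$
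$$\frac{2ib_n}{n}e^{n\rho}=e^{in\theta}\Phi(n)-e^{-in\theta}\Phi^*(n)+O(e^{-\delta n}).$$
Squaring gives
$$-\frac{4b_n^2}{n^2}e^{2n\rho}=e^{2in\theta}\Phi(n)^2-2\Phi(n)\Phi^*(n)+e^{-2in\theta}\Phi^*(n)^2+O(e^{-\delta n}). \tag{7}$$
If $\theta\in\{0,\pi\}$, there is only one arc per period, and the right side is $\Phi(n)^2+O(e^{-\delta n})$.

Subtract the corresponding identity for the second medium, whose left side is the same. Group the terms with equal frequencies modulo $2\pi$, and take the arcs short enough for Lemma A1 to apply.

If $0<\theta<\pi$, then $2\theta$ differs from $0$ and $-2\theta$ modulo $2\pi$. It must equal one of $\pm2\tilde\theta$, since otherwise $\Phi^2$ would be negligible. The same holds with the media exchanged. In all cases, therefore, $\tilde\theta\in\{\theta,\pi-\theta\}$.

The reflection $x\mapsto1-x$ preserves $\tilde T$ and replaces $\tilde\theta$ by $\pi-\tilde\theta$. So we may assume that $\tilde\theta=\theta$. Lemma A1 now shows that
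$$\tilde\Phi^2-\Phi^2\ \text{ is negligible.} \tag{8}$$

*Step 3: The two curves share an arc.* By (8), the nonnegative quantities (6) agree for the two media when $\beta$ is small. Thus $q$ and $\tilde q$ have the same Legendre transform near zero, and so $q=\tilde q$ near zero. Replace both arcs by a common subarc around $\zeta_+$, again called $A$. This changes $\Phi$ and $\tilde\Phi$ by negligible functions, so (8) persists.

Near $\zeta_+$, the two media now have the same interface in potential coordinates and the same permeability on each side of it. Hence $G=\tilde W^{-1}\circ W$ is continuous near $Z(\zeta_+)$ and holomorphic on both sides of $\Gamma_1$. By Morera's theorem, it is holomorphic in a full neighborhood of $Z(\zeta_+)$. Below $A$, near $\zeta_+$, we have $\tilde Z=G\circ Z$.

*Step 4: The map $G$ is the identity.* Suppose that $(G')^2\not\equiv1$. Then there are points $\zeta_0\in A$, arbitrarily close to $\zeta_+$, with $G'(Z(\zeta_0))\ne\pm1$. Put
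$$U=\tilde Z+Z,\qquad V=\tilde Z-Z.$$
Both $G+\mathrm{id}$ and $G-\mathrm{id}$ are locally invertible at $Z(\zeta_0)$. So, near $\zeta_0$,
$$V-V(\zeta_0)=K\big(U-U(\zeta_0)\big), \tag{9}$$
where $K$ is conformal near zero and $K(0)=0$.

Let $\beta$ be the tangent angle of $A$ at $\zeta_0$, and write $\zeta=\zeta_0+e^{i\beta}\omega$. Define
$$\hat U(\mu)=\int_AUe^{i\mu\omega}\,d\omega,\qquad \hat V(\mu)=\int_AVe^{i\mu\omega}\,d\omega .$$
Strict convexity gives $\operatorname{Im}\omega\ge c_1(\operatorname{Re}\omega)^2$ on $A$, with $c_1>0$. Consequently,
$$|\hat U(\mu)|+|\hat V(\mu)|\le C\exp\big(C(\operatorname{Im}\mu)^2/\operatorname{Re}\mu\big),\qquad\operatorname{Re}\mu>0.$$
With $\mu'=\mu e^{-i\beta}$, we also have
$$\hat U(\mu)\hat V(\mu)=e^{-2i\beta}e^{2i\mu'(\zeta_+-\zeta_0)}\,(\tilde\Phi^2-\Phi^2)(\mu').$$
Fix $\zeta_0$ so close to $\zeta_+$ that, by (8), this product decays exponentially for real $\mu\to+\infty$. Lemma A2 gives $\eta,\delta>0$ such that, for every large $r$,
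$$|\hat U|\le e^{-\delta r}\ \text{ on }[(1-\eta)r,(1+\eta)r]\quad\text{or}\quad|\hat V|\le e^{-\delta r}\ \text{ on }[(1-\eta)r,(1+\eta)r]. \tag{10}$$

We transfer these gaps to power series. For $\operatorname{Im}\omega<0$ and $|\omega|$ small, Fubini's theorem and Cauchy's formula give
$$U=\frac1{2\pi}\int_0^\infty\hat U(\mu)e^{-i\mu\omega}\,d\mu+\big(\text{a function holomorphic near }\omega=0\big).$$
For small $a>0$, substitute $\omega=ia(w-1)$ with $|w|<1$. This describes a disk below $A$ that touches it at $\zeta_0$. Expand
$$U-U(\zeta_0)=\sum U_nw^n,\qquad V-V(\zeta_0)=\sum V_nw^n.$$
Then
$$U_n=\frac1{2\pi}\int_0^\infty\hat U(\mu)\,e^{-a\mu}\frac{(a\mu)^n}{n!}\,d\mu+O(2^{-n}), \tag{11}$$
and likewise for $V_n$.

The weight in (11) is a gamma density in $a\mu$. For $m<n\le(1+\eta/2)m$, its mass outside $[(1-\eta)m,(1+\eta)m]$ is exponentially small in $m$. Also, $\hat U$ and $\hat V$ are bounded on the positive axis. Applying (10) with $r=m/a$, we find $\delta'>0$ with the following property. For every large $m$, one of the sequences $(U_n)$, $(V_n)$ is bounded by $e^{-\delta'm}$ throughout $m<n\le(1+\eta/2)m$.

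The two series have $C^2$ norm $O(a)$ on the closed unit disk, so $\sum(|U_n|+|V_n|)=O(a)$. For small $a$, Lemma A3 therefore applies to (9). It shows that both series have radius of convergence greater than one. Then $Z=(U-V)/2$ continues across $\zeta_0$, contradicting Step 1.

Hence $G'\equiv\pm1$, and $\tilde Z=\pm Z+\text{const}$ in the strip $0<\operatorname{Im}\zeta<\rho$. Both maps fix $0$ and increase by $2$ over a period. So $\tilde Z=Z$.

*Step 5: The remaining layers.* We now have $W_1=\tilde W_1$ near the bottom wall, and hence in $\{0<y<\min(h_1,\tilde h_1)\}$. If $h_1(x)\neq\tilde h_1(x)$ somewhere, one of these functions continues across its own interface. Lemma 2 and (G1) exclude this, so $h_1=\tilde h_1$.

It follows that $W_2=\tilde W_2$ on $\Gamma_1$, and hence in $\{h_1<y<\min(h_2,\tilde h_2)\}$. Repeat the argument upward, with the convention $h_N=\tilde h_{\tilde N}=1$. This gives $\tilde N=N$ and $\tilde h=h$. $\square$

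**Corollary 1.** *Suppose that two admissible media give the same water cut through the outlet interval $\{1\}\times(0,y_0)$. Assume that $y_0>0$ is so small that $\psi(1,y_0)\le\min g_1$ in both. Then their geometries agree up to $x\mapsto1-x$.*

**Proof.** The proof of Lemma 3 recovers the distribution of $T$ over $0<s<\psi(1,y_0)$. By (5), $T$ is increasing there. So $\sigma\mapsto T(\sigma\psi(1,y_0))$ is the quantile function of that distribution, and Theorem 1 applies. $\square$

We turn to the total water cut, where the streamlines near the wall are mixed with all the others. Call $t_0$ a *spike* if, near $t_0$,
$$F_0(t)=(\text{a }C^\infty\text{ function})+\sum_{l\ge0}a_l\,(t-t_0)_+^{\,l+1/2},\qquad a_0>0,$$
with a convergent series. A spike is an inverse square-root peak in the response to a tracer pulse. Spikes are isolated. By Lemma 3, they and their coefficients $a_l$ are determined by $F$. We call $T(0)$ and $T(Q)$ the *wall times*.

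**Theorem 2.** *Let $F$ be the water cut of a regular medium. Identify geometries that differ by the reflections $x\mapsto1-x$ and $y\mapsto1-y$.*

*(a) Two regular media with water cut $F$ and a common wall time have the same geometry.*

*(b) Regular media with water cut $F$ have at most countably many geometries, and at most $n/2$ if there are $n$ spikes. If $n\le3$, the geometry is unique.*

**Proof.** Let $t_0=T(0)$. By (5), $T$ is even and analytic near zero, with $T''(0)>0$. The local inverse of $\sigma\mapsto T(Q\sigma)$, $\sigma\ge0$, is therefore a convergent series $\sum a_l(t-t_0)^{l+1/2}$ with $a_0>0$.

By (G3), the equation $T(s)=t_0$ has finitely many other solutions, and $T$ is a smooth local diffeomorphism at each of them. They contribute a smooth function to $F_0$ near $t_0$. So $t_0$ is a spike, and its coefficients determine $T(Q\sigma)$ for small $\sigma$. The same holds at the top wall.

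In (a), reflect in $y$ if necessary, so that the common time belongs to the bottom wall of both media. Then $T(Q\sigma)=\tilde T(\tilde Q\sigma)$ for small $\sigma$, and Theorem 1 applies.

For (b), choose one medium for each geometry. By (G3), its wall times are two distinct spikes. By (a), different geometries give disjoint pairs. $\square$

## 4. Genericity and Posterior Consistency

**Theorem 3.** *Under the prior (4), almost every medium is admissible. If the prior is smooth, almost every medium is regular.*

**Proof.** *Condition (G1).* The functions analytic on a given closed rational interval form a Borel linear subspace. If this subspace had positive Gaussian measure, it would contain the Cameron–Martin space [17]. Choose $n_{l+1}\ge2n_l$ with $\lambda_{n_l}^{1/n_l}\to1$. The Cameron–Martin space contains $\sum_l l^{-1}\sqrt{\lambda_{n_l}}\cos n_l\pi x$, which is nowhere analytic by Hadamard's gap theorem. So (G1) holds almost surely.

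*Condition (G2).* We first show that $\gamma_j$ can be varied freely. Let $\chi(u,\psi)$ be smooth, even and 2-periodic in $u$, and supported close to $\gamma_j$. Move $\gamma_j$ by $(u,\psi)\mapsto(u,\psi+\tau\chi)$, and move the top of the rectangle to height $Q'$. On the resulting layered rectangle, solve
$$\partial_u(k^{-1}x_u)+\partial_\psi(kx_\psi)=0,$$
with $x=0,1$ at $u=0,1$ and no flux through the other sides. Define $y$ by $y_\psi=x_u/k$ and $y_u=-kx_\psi$, with $y=0$ on the bottom.

Near $(\tau,Q')=(0,Q)$, the map $x+iy$ is a perturbation of $W^{-1}$ onto a rectangle of height
$$\ell=\iint(k^{-1}x_u^2+kx_\psi^2)\,du\,d\psi.$$
Hadamard's variational formula gives $\partial\ell/\partial Q'=\int_0^1x_u(u,Q)^2\,du>0$. So we can choose $Q'(\tau)$ with $\ell=1$.

The images of the curves form geometries $h^\tau$ whose $j$th interface, in potential coordinates, is the prescribed one. Their parameterizations depend smoothly on $\tau$ in $C^{4,1/2}$. Hence $\tau\mapsto h^\tau$ is $C^1$ into $C^{3,1/4}$. Its derivative at zero lies in $C^{3,1/2}$, and so is a $C^{3,1/4}$ limit of cosine polynomials.

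If (G2) fails, one of the following systems has a solution for some $j$:

1. $g_j'(x)=g_j''(x)=0$, with $0<x<1$.
2. $g_j''(0)=0$, or $g_j''(1)=0$.
3. $g_j'(x)=0$ and $u_j(x)=1/2$, with $0<x<1$.
4. $g_j'(x)=g_j'(x')=0$ and $g_j(x)=g_j(x')$, with $x\ne x'$ in $[0,1]$.

In the last system, an endpoint is held fixed and its derivative equation is omitted. Each system has one more equation than unknown points. It is $C^1$ jointly in those points and in $h\in C^{3,1/4}$.

Near each point of a solution, $\gamma_j$ is a graph $\psi=q(u)$. With $u$ as the unknown, the system becomes the corresponding system for $q$. The variations above add an arbitrary smooth function to $q$ near each point, subject only to evenness at an endpoint. The full differential of the system is therefore onto. By density, it remains onto when $h$ varies only in its first $M$ modes, for some $M$.

Fix $M$ and all higher coefficients. The solutions at which this restricted differential is onto form a $C^1$ manifold. Its dimension is one less than the number of free coefficients, so its projection onto those coefficients is Lebesgue null. Fubini's theorem and a union over $M$ prove (G2) almost surely.

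*Condition (G3).* Under a smooth prior, $h\in C^\infty$ almost surely. Fix such an admissible $h$, and let $s_*=\min g_1$. By (5) and continuity, $T(s)>T(0)$ for $0<s\le s_*$.

For $s>s_*$, the streamline enters a layer with $j\ge2$, so $T_j(s)>0$ for that $j$. By (3), the linear function $\phi\mapsto T(s)-T(0)$ is then nonzero. At $s=Q$ and at the finitely many tangency levels above $s_*$, it vanishes only on a hyperplane. On the rest of $(s_*,Q)$, the parametric transversality theorem shows that zero is a regular value of $T(\cdot)-T(0)$ for almost every $\phi$. The top wall is treated in the same way. $\square$

Now draw the true medium from a smooth prior, and observe
$$F_i=F(t_i)+\epsilon_i,\qquad i=1,2,\dots$$
The errors are independent $N(0,\sigma_f^2)$ variables. The observed times $t_i$ are independent draws from a fixed positive density on $(0,\infty)$. Times, errors and medium are mutually independent.

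Let $\pi_m$ be the posterior law of $h$ after $m$ observations. Let $\pi_{m,M}$ be the truncated posterior in the sense of [4], whose likelihood uses only the first $M$ modes of each interface. This likelihood is set to zero if the truncated interfaces are not ordered.

**Theorem 4.** *For a smooth prior, $\pi_m$ almost surely converges weakly, in the $C^5$ topology, to a measure carried by the geometries in Theorem 2(b). If the true curve has at most three spikes, the limit is carried by the true geometry and its reflections. There is a deterministic sequence $M_m$ such that $\pi_{m,M_m}$ almost surely has the same limit.*

**Proof.** We use Doob's argument [18]. By martingale convergence, the posterior converges almost surely to the conditional law given all observations. By the strong law of large numbers, these observations determine $F$. The conditional law is therefore carried by media with the true water cut, and by Theorem 3 it is carried by regular media. Theorem 2 gives the first two assertions.

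For almost every medium, the truncated interfaces converge in $C^5$. The travel times then converge away from the tangency levels. By (2), the water cuts converge for all but countably many $t$. The likelihoods are bounded, so for each $m$, almost surely, $\pi_{m,M}\to\pi_m$ in total variation as $M\to\infty$. Choose $M_m$ so that this distance exceeds $1/m$ with probability at most $2^{-m}$, and apply the Borel–Cantelli lemma. $\square$

The prior (4) and the likelihood are invariant under $x\mapsto1-x$. The posterior mean of $h$ is thus always symmetric, and it cannot converge to an asymmetric channel even when the posterior has identified that channel up to reflection.

## 5. Examples

### 5.1. A Gently Undulating Channel

**Proposition 1.** *Let $N=3$, and fix $0<\bar h_1<\bar h_2<1$ and porosities with $\phi_2/\kappa\notin\{\phi_1,\phi_3\}$. There is $\epsilon>0$ such that every admissible geometry with $\max_j\|h_j-\bar h_j\|_{C^5}\le\epsilon$ gives at most three spikes.*

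**Proof.** For flat interfaces, $u=x$ and $\phi J=\phi_j/k_j$ in layer $j$. By smooth dependence on $h$, each $\gamma_j$ is a graph $\psi=q_j(u)$ with $|q_j'|\le C\epsilon$, and the two ranges are disjoint. The derivative $\partial_\psi J$ is uniformly bounded in each layer. The upward jump $[\phi J]$ across $\gamma_j$ has a fixed sign and is bounded away from zero.

For $s$ in the range of $q_j$, other than a tangency level, (3) gives
$$T'(s)=\int_0^1\phi\,\partial_\psi J\,du+\sum_{q_j(u)=s}\frac{[\phi J]}{|q_j'(u)|}.$$
For small $\epsilon$, the sum dominates, so $T'$ has a fixed sign and $|T'|\ge1$. These streamlines contribute a Lipschitz function to $F_0$.

The remaining levels form three intervals, one in each layer. On each, Parseval's identity writes $T$ as a sum of real exponentials with nonnegative coefficients, as in (5). The sum is nonconstant, since otherwise $W_j$ would be affine and would continue across an interface, contradicting (G1). So $T$ is strictly convex there, and its contribution to $F_0$ is locally Lipschitz except at one time. Thus $F_0$ fails to be locally Lipschitz at no more than three times. $\square$

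By Theorem 2, a regular channel of this kind is determined by its water cut, up to reflections, among all regular media. The competing media may have any amplitude and any number of channels. For a smooth prior with $N=3$, the probability of at most three spikes tends to one as the amplitude of the series in (4) tends to zero.

### 5.2. Impermeable Banks

The crossflow used in Step 3 is essential.

**Proposition 2.** *There is a continuum of channels $\{0<x<1,\ |y|<h(x)\}$, with impermeable banks and smooth nowhere analytic $h$, that have the same permeability, porosity and water cut.*

**Proof.** Fix $Q>0$. Let $b_n=\pm\epsilon e^{-\pi nQ-\sqrt n}$ when $n$ is a power of two, with arbitrary signs, and let $b_n=0$ otherwise. On $[0,1]\times[-Q,Q]$, put
$$z(W)=W+\frac2\pi\sum_{n\ge1}\frac{b_n}n\sin n\pi W.$$
For small $\epsilon$, we have $\operatorname{Re}z'>0$. So $z$ is injective and maps onto a channel of the stated form, with $h$ smooth. If $h$ were analytic on an interval, $z$ would continue across the top side, contrary to Hadamard's gap theorem.

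The inverse of $z$ is the complex potential for unit permeability. The travel times are given by (5) for $|s|<Q$, so they do not depend on the signs. A channel determines its potential, so different signs give different channels. $\square$

## 6. Conclusions

In a planar two-facies reservoir with known finite contrast and constant total mobility, the water cut carries complete information about generic non-analytic channel boundaries in two situations. It does so when measured on a short interval next to a wall. For infinitely smooth boundaries, it also does so when measured in total, provided the curve has at most three spikes. In the second case, full and suitably truncated posteriors concentrate on the true geometry and its reflections. The signs missing from the travel times are restored by flow across the banks, and they can be lost when the banks are sealed.

The results are qualitative. They rest on analytic continuation and give no stability estimate or contraction rate. We have not proved uniqueness from the total water cut when there are four or more spikes. For a single channel, it would suffice to show that streamlines crossing an interface almost never produce a spike. Analytic interfaces, unknown contrast, heterogeneity within facies, and saturation-dependent total mobility are also not covered.

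## Appendix A

**Lemma A1.** *Let $0<\epsilon<\pi$ and $\Psi_1,\dots,\Psi_r\in\mathcal E_\epsilon$. Let the real numbers $\vartheta_1,\dots,\vartheta_r$ have mutual distances greater than $2\epsilon$ modulo $2\pi$. If $\sum_le^{in\vartheta_l}\Psi_l(n)=O(e^{-\delta n})$ for some $\delta>0$ as the integer $n\to\infty$, then every $\Psi_l$ is negligible.*

**Proof.** Let $\nu_l$ represent $\Psi_l$. Choose $R>\delta$ so that $\vartheta_l+\operatorname{supp}\nu_l$ lies in the rectangle $\mathcal R_l=[\vartheta_l-\epsilon,\vartheta_l+\epsilon]\times[0,R]$. For $\operatorname{Im}\xi<0$,
$$\sum_{n\ge0}e^{in(\vartheta_l-\xi)}\Psi_l(n)=\int\frac{d\nu_l(\omega)}{1-e^{i(\omega+\vartheta_l-\xi)}}=:P_l(\xi).$$
The function $P_l$ is holomorphic off $\mathcal R_l+2\pi\mathbb Z$. By hypothesis, $\sum_lP_l$ continues to $\operatorname{Im}\xi<\delta$. The rectangles are disjoint, and their complement in this half-plane is connected. So each $P_l$ continues to the half-plane.

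For a contour closely surrounding $\mathcal R_l$, the residue theorem gives
$$\Psi_l(\mu)=\frac1{2\pi}\oint e^{i\mu(\xi-\vartheta_l)}P_l(\xi)\,d\xi .$$
Raise its lower side to $\operatorname{Im}\xi=\delta/2$. Then $|\Psi_l(\mu)|\le C\exp(-\tfrac\delta2\operatorname{Re}\mu+C|\operatorname{Im}\mu|)$ for $\operatorname{Re}\mu\ge0$. $\square$

**Lemma A2.** *Let $\Psi_1,\Psi_2$ be holomorphic for $\operatorname{Re}\mu>0$ and bounded there by $C\exp(C(\operatorname{Im}\mu)^2/\operatorname{Re}\mu)$. Suppose that $|\Psi_1\Psi_2|\le Ce^{-\delta\mu}$ on the positive axis, with $\delta>0$. Then there are $\eta,\delta'>0$ such that, for every large $r$, one of the two functions is bounded by $e^{-\delta'r}$ on all of $I=[(1-\eta)r,(1+\eta)r]$.*

**Proof.** Take $\eta\le1/32$. One of the functions, call it $\Psi$, is at most $Ce^{-\delta r/3}$ on a set $E\subset I$ with $|E|\ge|I|/2$. On the disk $|\mu-r|\le16\eta r$, it is at most $Ce^{C\eta^2r}$, with $C$ independent of $\eta$. Its Taylor polynomial $P$ of degree $n$ at $r$ therefore satisfies $|\Psi-P|\le Ce^{C\eta^2r}16^{-n}$ on $I$.

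The Remez inequality [19] gives $\sup_I|P|\le(4|I|/|E|)^n\sup_E|P|$. Hence
$$\sup_I|\Psi|\le C\big(8^ne^{-\delta r/3}+2^{-n}e^{C\eta^2r}\big).$$
Choose $n=\lfloor\delta r/12\rfloor$, and then take $\eta$ small. $\square$

**Lemma A3.** *Let $K=\sum K_i\xi^i$ and $L=\sum L_i\xi^i$ satisfy $C_0:=\sum(|K_i|+|L_i|)(2\varrho)^i<\infty$ for some $\varrho>0$. Let $U=\sum U_nw^n$ and $V=\sum V_nw^n$ satisfy*
$$V=K(U),\qquad U=L(V),\qquad \sum_{n\ge0}(|U_n|+|V_n|)<\varrho/2.$$
*Suppose there are $\eta,\delta>0$ such that, for every large real $m$, one of the two coefficient sequences is bounded by $e^{-\delta m}$ throughout $m<n\le(1+\eta)m$. Then both series have radius of convergence greater than one.*

**Proof.** The norm $\|\sum c_nw^n\|_\tau=\sum|c_n|e^{\tau n}$ is submultiplicative. Choose $D>0$ with $C_0\sum_{j\ge0}e^{-D-j}<\varrho/4$. For a large $m_0$, put
$$m_j=(1+\eta)^jm_0,\qquad \tau_j=\frac1{m_0}+\sum_{i\ge j}\frac{D+i}{m_i},\qquad s_j=\sum_{n\le m_j}(|U_n|+|V_n|)e^{\tau_jn}.$$
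The product $\tau_0m_0$ does not depend on $m_0$. By dominated convergence, $s_0<\varrho/2$ when $m_0$ is large. Enlarging $m_0$, we may also assume that the numbers
$$e_j=m_{j+1}\exp(-\delta m_j+\tau_0m_{j+1})$$
have sum less than $\varrho/4$.

We show by induction that $s_j\le\varrho$ for all $j$. Suppose this holds up to $j$. By symmetry, assume that $U$ is the small sequence for $m=m_j$. Its coefficients with $m_j<n\le m_{j+1}$ contribute at most $e_j$ to the $\tau_j$ norm.

The partial sum $U^\flat$ of $U$ over $n\le m_{j+1}$ thus has $\|U^\flat\|_{\tau_j}\le2\varrho$. Hence $\|K(U^\flat)\|_{\tau_j}\le C_0$. Up to degree $m_{j+1}$, the coefficients of $V$ are those of $K(U^\flat)$. Therefore
$$\sum_{m_j<n\le m_{j+1}}|V_n|e^{\tau_{j+1}n}\le C_0e^{-(\tau_j-\tau_{j+1})m_j}=C_0e^{-D-j}.$$
It follows that $s_{j+1}\le s_j+e_j+C_0e^{-D-j}$. Summing these increments gives $s_{j+1}\le\varrho$.

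Since $\tau_j\ge1/m_0$ for all $j$, we conclude that $\sum(|U_n|+|V_n|)e^{n/m_0}\le\varrho$. $\square$
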